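\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\vth}{\vartheta}
\newcommand{\vep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\halmos}{\hfill$\Box$}

\begin{document}

{\LARGE\bf Sharp information bounds for null recurrent\\[3pt] diffusions observed through a window}

{\bf Claude. Autonomous unpublished manuscript}

\bigskip
{\small
{\bf Abstract:} A null recurrent diffusion from the parametric class of H\"opfner and Zeller is seen only inside a compact interval containing its starting point. At other times one sees only on which side it is. The interval may be a single point. For drift components that are linearly independent outside the interval, we prove local asymptotic mixed normality at the speed of complete observation, and we attain the minimax bound. Our main result bounds the fraction of the hidden Fisher information that is recovered from the durations of the absences. For a given true drift and window, this fraction stays away from one, uniformly over all models. For drift perturbations supported farther and farther from the window, its supremum tends to
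$$\kappa(\al)=\frac89\,\frac{\Gamma(1+3\al/2)^2\,\Gamma(1+\al/2)^4}{\Gamma(1+\al)^5}\ \in\ \Big(\frac89,\frac{\pi^3}{32}\Big),$$
where $\al\in(0,1)$ is the index of null recurrence. When the true drift is zero, the sharp bound over all models is $\Gamma(1/4)^2/(8\sqrt\pi)=0.927\ldots$, for every window.

{\bf AMS Mathematics Subject Classification:} 62 F 12, 62 M 05, 62 B 15, 60 J 60
}

\bigskip
H\"opfner and Zeller \cite{HZ}, extending a model of H\"opfner and Kutoyants \cite{HK}, study the null recurrent diffusions
\begin{equation}\label{model}
d\xi_t=\Big(\vth_1f_1+\sum_{j=1}^m\vth_{2,j}f_{2,j}\Big)(\xi_t)\,dt+dW_t,\qquad f_1(x)=\frac{x}{1+x^2},
\end{equation}
with known functions $f_{2,j}$ and unknown $\vth\in\Theta:=(-\frac12,\frac12)\times\R^m$. (A linear time change sets their known diffusion coefficient to one.) Let $\mu$ be the invariant measure, let $\psi=(f_1,f_{2,1},\ldots,f_{2,m})^\top$, and put
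$$\al=\tfrac12-\vth_1,\qquad \Lambda(\vth,U)=\mu(\psi\psi^\top1_U),\qquad \Lambda(\vth)=\Lambda(\vth,\R).$$
When the whole path on $[0,n]$ is observed, they obtain local asymptotic mixed normality (LAMN) at speed $n^{\al/2}$. The information is a random multiple of $\Lambda(\vth)$.

Their proposition 2 offers a second estimator, which uses only the parts of the path inside a compact set $A$. Its limit law has $\Lambda(\vth,A)$ in place of $\Lambda(\vth)$. They remove this loss by a one-step correction, but the correction needs the whole path. We ask how far the estimator can be improved by an observer who cannot look outside $A$.

Let $A=[a_-,a_+]$ with $a_-\le\xi_0=x_0\le a_+$, and suppose that we observe
\begin{equation}\label{obs}
\eta_t=\xi_t\ \text{ if }\xi_t\in A,\qquad \eta_t=+\infty\ \text{ if }\xi_t>a_+,\qquad \eta_t=-\infty\ \text{ if }\xi_t<a_- .
\end{equation}
These data include the durations of the absences from $A$. We show that LAMN holds with
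$$\Lambda^*(\vth,A)=\Lambda(\vth,A)+I(\vth,A),\qquad 0<I(\vth,A)<\Lambda(\vth,A^c),$$
in the sense of positive definite matrices, where $I$ is the information in the durations. So the estimator of \cite{HZ} is never optimal for the data \eqref{obs}.

The main question is the size of $I(\vth,A)$ relative to the hidden information $\Lambda(\vth,A^c)$. Fix the true drift and the window, and let the model vary. Then the ratio has an upper bound smaller than one. Up to any $\vep>0$ and a bounded number of exceptional directions, the sharp bound is $\kappa(\al\vee\frac12)$, with $\kappa$ as in the abstract. For remote perturbations it is $\kappa(\al)$ in the limit. At zero drift there are no exceptional directions, and $I$ is given by an explicit formula.

{\bf Example 1:} Take $m=0$, $x_0=0$ and $A=\{0\}$, so that only the sign of $\xi$ is recorded. At $\vth=0$,
$$\frac{\Lambda^*(0,\{0\})}{\Lambda(0)}=\frac{2}{\sqrt\pi}\int_\R\frac{|\Gamma(\frac54+\frac{i\omega}2)|^2}{\cosh\pi\omega}\,d\omega\ >\ 0.86\ >\ \frac{\Lambda(0,[-9,9])}{\Lambda(0)} .$$
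Thus the signs keep more than $86$ percent of the information. At this point they give a better estimator than proposition 2 of \cite{HZ} obtains from the exact path in $[-9,9]$.

The sharp constants are in theorem 1 in section \ref{sharp}. LAMN, the minimax bound and an estimator attaining it are in theorem 2 in section \ref{lamn}. We do not compute the exceptional ratios when the true drift is not zero.

The closest earlier results are those of \cite{HK} and \cite{HZ}. That the score of a coarser experiment is a conditional expectation is classical, see Le Cam and Yang \cite{LY88}. That the law of the excursion lengths determines a reflecting diffusion up to its scale belongs to Krein's theory of strings \cite{KW}. Bal and Chou \cite{BC} study reconstruction from exit time laws, and Hasan et al.\ \cite{HC} fit drifts to excursion lengths. Newton and Vega Coso \cite{NV} give nonparametric rates for exit data with uniformly distributed starting points. Huang \cite{Hu} estimates the drift of a censored diffusion nonparametrically from integrals over the visible times. We know of no earlier computation of the fraction of information kept by excursion lengths in the null recurrent case.

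\section{The setting}

This section defines the information in the durations. The statements come first and the proofs follow.

\subsection{Assumptions, absences, information in the durations}

The window $A$ is fixed, and $m=0$ is allowed.

{\bf Assumption 1:} The functions $f_{2,j}$ are Lipschitz, and\\
i) $\int_0^xf_{2,j}(y)\,dy$ has finite limits as $x\to\pm\infty$;\\
ii) $\int_{|x|>1}f_{2,j}^2(x)|x|^{1-\vep}dx<\infty$ for every $\vep>0$;\\
iii) the components of $\psi$ are linearly independent on $A^c$.

This is the assumption of \cite{HZ}, except that they require independence on every open set. They use that requirement only to invert information matrices. Our version admits functions that vanish on the window.

Write $Q^\vth$ for the law of $\xi$, $b=\vth^\top\psi$ for the drift, and $\cG_t=\sigma(\eta_s:s\le t)$. The function $\psi$ is bounded. By lemma 1 of \cite{HZ}, $\xi$ is null recurrent with $\mu(dx)=w(x)dx$, where
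\begin{equation}\label{w}
w(x)=\exp\Big(2\int_0^xb\Big)\ \sim\ \Psi^\pm|x|^{1-2\al}\quad(x\to\pm\infty),\qquad 0<\Psi^\pm<\infty .
\end{equation}
The components of $\psi$ belong to $L^2(\mu)$. Let $L^x$ be the semimartingale local time of $\xi$. For $x\in A$ it is observable, because it is determined by the level set $\{t:\xi_t=x\}$.

We describe the objects to the right of the window and write $a=a_+$. Those to the left are defined by reflection and carry the index $-$. For $f\in L^2(\mu)$ and $\sigma_l=\inf\{t:L^a_t>l\}$, put
$$\tau_+(l)=\int_0^{\sigma_l}1_{\{\xi_t>a\}}\,dt,\qquad M_+^f(l)=\int_0^{\sigma_l}1_{\{\xi_t>a\}}f(\xi_t)\,dW_t .$$
For $\la>0$ and $x\ge a$, let $\phi_\la(x)$ be the Laplace transform of the passage time from $x$ to $a$. It is the bounded solution of $(w\phi')'=2\la w\phi$ with $\phi(a)=1$. Put
$$r(x,\la)=-\phi_\la'(x)/\phi_\la(x),\qquad p_\la(x)=w(x)\phi_\la(x)\phi_\la'(x).$$
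The process $\tau_+$ is a driftless subordinator whose jumps are the durations of the absences to the right. Its Laplace exponent is $\Phi^\vth_+(\la)=\frac12r(a,\la)$. We write its L\'evy measure as $\nu_+/w(a)$.

{\bf Lemma 1:} a) Let $\xi^-,\xi^A,\xi^+$ be obtained from $\xi$ by keeping only the time spent to the left of, in, and to the right of $A$. (Omit $\xi^A$ if $A$ is a point.) These processes are independent, and $(\tau_\pm,M^f_\pm)$ is a functional of $\xi^\pm$. Up to null sets, $\cG_\infty$ is generated by $\xi^A,\tau_-,\tau_+$.

b) There is a linear contraction $D_+:L^2(\mu|_{(a,\infty)})\to L^2(\nu_+)$ such that $E(M_+^f(l)\mid\tau_+)$ is the compensated sum of the values $D_+f(\Delta\tau_+)$ over the jumps of $\tau_+$ in $[0,l]$. It satisfies
\begin{equation}\label{D}
\int(1-e^{-\la t})\,D_+f(t)\,\nu_+(dt)=-\int_a^\infty f(x)\,p_\la(x)\,dx,\qquad\la>0 .
\end{equation}

c) The map $\vth\mapsto\Phi_+^\vth(\la)$ is differentiable, and $w(a)\nabla\Phi_+^\vth(\la)=\int(1-e^{-\la t})D_+\psi\,d\nu_+$.

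We define the information in the durations by
\begin{equation}\label{I}
I(\vth,A)=\sum_\pm\int(D_\pm\psi)(D_\pm\psi)^\top d\nu_\pm .
\end{equation}

{\bf Lemma 2:} a) The numbers $\Phi^\vth_\pm(j^2/2)$, $j=1,2,\ldots$, determine $\vth$.\\
b) At every $\vth$ their gradients span $\R^{1+m}$.\\
c) We have $\|D_\pm f\|<\|f\|$ for every nonzero $f$ in the domain of $D_\pm$.

{\bf Proposition 1:} For every $\vth\in\Theta$ we have $0<I(\vth,A)<\Lambda(\vth,A^c)$.

\subsection{Proofs}

{\bf Proof of lemma 1:} 1) By Tanaka's formula, the time-changed processes solve Skorokhod problems with drift $b$ on $(-\infty,a_-]$, $A$ and $[a_+,\infty)$. They are driven by the Dambis--Dubins--Schwarz Brownian motions of $\int1_{\{\xi<a_-\}}dW$, $\int1_A(\xi)dW$ and $\int1_{\{\xi>a_+\}}dW$. These are independent by Knight's theorem (\cite{RY}, V.1.9). The solutions are strong since $b$ is Lipschitz, so they are independent too. The path $\eta$ arises from $\xi^A$ by inserting gaps of lengths $\Delta\tau_\pm(l)$ when the local time at $a_\pm$ equals $l$. If $A$ is a point, the gaps are simply arranged in the order of $l$. Conversely, $\eta$ determines $\xi^A$ and $\tau_\pm$. This proves a).

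2) Drop the index $+$. The pair $(\tau,M^f)$ is a L\'evy process, and $M^f(l)$ is centred with variance $l\|f\|^2/w(a)$. Let $Df(t)$ be the mean of the jump of $M^f$, under the L\'evy measure, given that the jump of $\tau$ equals $t>0$. By the L\'evy--It\^o decomposition, $M^f$ is the sum of two terms. One is centred and independent of $\tau$. The other is the $L^2$-limit, as $\vep\to0$, of the compensated sums of the jumps $\Delta M^f$ with $\Delta\tau>\vep$. Given $\tau$, these jumps have means $Df(\Delta\tau)$. This identifies $E(M^f(l)\mid\tau)$, whose variance is $l\|Df\|^2/w(a)$. Hence $D$ is a linear contraction.

3) Let $f$ be a linear combination of the components of $\psi$, or a Lipschitz function with compact support. Put $M=M^f(1)$. Its bracket satisfies $\langle M\rangle\le\|f\|_\infty^2\tau(1)$. Girsanov's theorem for $\xi^+$ gives the Laplace exponent $\Phi^\vep$ under the drift $b+\vep f$:
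$$e^{-\Phi^\vep(\la)}=E\exp\big(-\la\tau(1)+\vep M-\tfrac12\vep^2\langle M\rangle\big).$$
By the exponential supermartingale inequality, $E\exp(-\la\tau(1)/2+\vep_0|M|)\le2$ for small $\vep_0$. We may therefore differentiate under the expectation, also with respect to a vector parameter. Conditioning on $\tau$ and using Campbell's formula gives
$$w(a)\,\partial_\vep\Phi^\vep(\la)\big|_{\vep=0}=\int(1-e^{-\la t})Df\,d\nu .$$
This proves c).

4) The function $r$ solves the Riccati equation
\begin{equation}\label{ric}
r'=r^2-2br-2\la .
\end{equation}
Let $f$ be Lipschitz with compact support. To the right of this support, $r$ is unchanged when $b$ is replaced by $b+\vep f$. Differentiating \eqref{ric} in $\vep$ gives $(w\phi_\la^2\,\partial_\vep r)'=2fp_\la$, so $w(a)\partial_\vep r(a,\la)=-2\int_a^\infty fp_\la$. With step 3) this is \eqref{D}. It extends to all $f$ by continuity, since integration by parts gives $\int_a^\infty w\phi_\la'^2\le-p_\la(a)<\infty$. \halmos

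{\bf Proof of lemma 2:} Shift the space variable so that $a=0$. Steps 1) and 2) adapt Simon's method in inverse spectral theory \cite{Si}.

1) Put $z=\sqrt{2\la}$, $\bar b=\sup|b|$ and $h=(z-r)/(z+r)$. Then $|h|\le1$, and \eqref{ric} becomes $h'=2zh+b(1-h^2)$. Hence
\begin{equation}\label{fix}
h(x)=-\int_0^\infty e^{-2zy}\,[b(1-h^2)](x+y)\,dy .
\end{equation}
For $z>\bar b$ this equation has only one solution with $|h|\le1$, by contraction. With $*$ denoting convolution in the second variable, define $H_0(x,t)=b(x+t)$ and
$$H_{j+1}(x,t)=-\sum_{i+k=j}\int_0^tb(x+y)\,(H_i*H_k)(x+y,t-y)\,dy .$$
By induction, $|H_j|\le{\rm Cat}_j\,\bar b^{2j+1}t^{2j}/(2j)!$, where the Catalan numbers satisfy $\sum_j{\rm Cat}_j4^{-j}=2$. So $H=\sum_jH_j$ is continuous, $|H|\le\bar be^{2\bar bt}$, and $\int_0^\infty|H|e^{-2zt}dt\le1$ for $z>\bar b$. Moreover
\begin{equation}\label{H}
H(x,t)=b(x+t)-\int_x^{x+t}b(y)\,(H*H)(y,x+t-y)\,dy .
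\end{equation}
Taking Laplace transforms and comparing with \eqref{fix}, we find
\begin{equation}\label{hH}
h(x)=-\int_0^\infty H(x,t)e^{-2zt}dt,\qquad z>\bar b .
\end{equation}

2) By \eqref{H}, we have $b(y)=H(y,0)$ and
$$H(x,t)=H(0,x+t)+\int_0^xH(y,0)\,(H*H)(y,x+t-y)\,dy .$$
Let $\tilde b$ be a second drift, fix $T$, and put $d(x)=\sup_{t\le T-x}|H-\tilde H|(x,t)$. Then $d(x)\le d(0)+C\int_0^xd$, where $C$ depends only on $T$ and a bound for the drifts. Gronwall's lemma gives
\begin{equation}\label{stab}
\sup_{[0,T]}|b-\tilde b|\le e^{CT}\sup_{[0,T]}|H(0,\cdot)-\tilde H(0,\cdot)| .
\end{equation}

3) A continuous function of exponential growth is determined by its Laplace transform at the large even integers (Lerch's theorem). By \eqref{hH} and \eqref{stab}, the numbers $\Phi_+^\vth(j^2/2)$ therefore determine $b$ to the right of $A$. The same holds on the left, and assumption 1 iii) gives a).

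Suppose that $u$ is orthogonal to all the gradients. Put $f=u^\top\psi$, and let $H^\vep$ belong to $b+\vep f$. The bounds on $H_j$ hold for complex drifts as well. So $H^\vep$ is entire in $\vep$, and Cauchy's estimates give $H^\vep=H+\vep\dot H+O(\vep^2e^{Ct})$. By \eqref{hH} and Lerch's theorem, $\dot H(0,\cdot)=0$. Now \eqref{stab} gives $\vep\sup_{[0,T]}|f|=O(\vep^2)$. Hence $f$ vanishes to the right of $A$, and likewise to the left. Thus $u=0$, which proves b).

4) Suppose that $\|Df\|=\|f\|$ and put $g=Df$. Then $M^f$ equals its conditional expectation, so $\Delta M^f=g(\Delta\tau)$ at every jump of $\tau$. Fix $c>0$ and split the first excursion that reaches $c$ at its hitting time of $c$. Let $U,T$ be the durations of the two parts, and $Y,X$ the increments of $\int f(\xi)dW$ over them. The pairs $(U,Y)$ and $(T,X)$ are independent, and $Y+X=g(U+T)$.

The laws of $U$ and $T$ are equivalent to Lebesgue measure on $(0,\infty)$. This is true for Brownian motion and carries over by Girsanov's theorem. By Fubini's theorem, $Y=g_1(U)$ and $X=g_2(T)$ with measurable functions satisfying $g_1(u)+g_2(t)=g(u+t)$ almost everywhere. For each $\delta>0$, the difference $g_2(t+\delta)-g_2(t)=g_1(u+\delta)-g_1(u)$ is then almost everywhere constant. This constant is additive and measurable in $\delta$, hence linear. It follows that $X=c_1T+c_2$.

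The Green function of the diffusion killed at $0$ gives
$$EX^2=2\int_0^\infty\Big(\int_0^{x\wedge c}\frac1w\Big)f^2(x)\,\mu(dx)<\infty .$$
The same formula with $1$ in place of $f^2$ gives $ET=\infty$. Hence $c_1=0$, and $EX=0$ gives $X=0$. The display now shows that $f=0$. \halmos

{\bf Proof of proposition 1:} For $u\ne0$ we have $u^\top Iu=\sum_\pm\|D_\pm(u^\top\psi)\|^2$. This is positive by lemmas 1 c) and 2 b). It is smaller than $u^\top\Lambda(\vth,A^c)u$ by lemma 2 c) and assumption 1 iii). \halmos

\section{Sharp constants}\label{sharp}

We now fix a window $A$ and a drift $b$ from a model satisfying assumption 1. By \eqref{w}, $b$ determines $\al$. A \emph{model through $b$} is any model \eqref{model} satisfying assumption 1, considered at a point $\vth$ with $\vth^\top\psi=b$.

\subsection{The recoverable fraction of the hidden information}

For $f\in L^2(\mu)$ with $\mu(f^21_{A^c})>0$, put
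$$e(f)=\frac{\|D_-f\|^2+\|D_+f\|^2}{\mu(f^21_{A^c})},\qquad q(b,A)=\sup_fe(f).$$
In a model through $b$ we have $e(u^\top\psi)=u^\top I(\vth,A)u/u^\top\Lambda(\vth,A^c)u$. We call the $1+m$ eigenvalues of $\Lambda(\vth,A^c)^{-1}I(\vth,A)$ the \emph{recovery ratios} of the model. For $0<\beta\le1$ and $y\in\R$, define
\begin{equation}\label{rho}
\rho_\beta(y)=\frac{2^{1-2\beta}\pi}{\beta\,\Gamma(\beta)^3}\left|\frac{\Gamma(\frac{3\beta}2+iy)\,\Gamma(1+\frac\beta2+iy)}{\Gamma(\frac{1+\beta}2+iy)}\right|^2 .
\end{equation}
The duplication formula gives
$$\rho_\beta(0)=\kappa(\beta):=\frac89\,\frac{\Gamma(1+3\beta/2)^2\,\Gamma(1+\beta/2)^4}{\Gamma(1+\beta)^5}.$$

{\bf Theorem 1:} Put $\kappa^*=\kappa(\al\vee\frac12)$.

a) We have $\kappa^*\le q(b,A)<1$. In particular, every model through $b$ satisfies
$$\Lambda(\vth)-\Lambda^*(\vth,A)\ \ge\ (1-q(b,A))\,\Lambda(\vth,A^c).$$

b) For every $\vep>0$ there is $N=N(b,A,\vep)$ such that no model through $b$ has more than $N$ recovery ratios above $\kappa^*+\vep$. For every $k$, some model through $b$ has at least $k$ recovery ratios above $\kappa^*-\vep$.

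c) We have $\displaystyle\lim_{R\to\infty}\ \sup\{e(f):f=0\text{ on }[-R,R]\}=\kappa(\al)$.

d) If $b=0$, then, with Mellin transforms in the $L^2$ sense,
\begin{equation}\label{bm}
\|D_\pm f\|^2=\pi^{-3/2}\int_\R\Big|\Gamma\Big(\frac54+\frac{i\omega}2\Big)\Big|^2\,\Big|\int_0^\infty f(a_\pm\pm x)\,x^{-1/2+i\omega}dx\Big|^2d\omega .
\end{equation}
Hence $q(0,A)=\kappa(\frac12)=\Gamma(\frac14)^2/(8\sqrt\pi)$ for every window, and this supremum is not attained.

{\bf Remark 1:} The exceptions in b) do occur, and the bound in a) cannot be made uniform in $b$. For every window, $\sup_bq(b,A)=1$, already over drifts with $\al=\frac12$.

\subsection{Proof of theorem 1}

We need the shape of the functions $\rho_\beta$ and a description of $D_+$ up to a compact operator.

{\bf Lemma 3:} For $0<\beta\le1$ and $y\neq0$ we have $\rho_\beta(y)<\kappa(\beta)$. The function $\kappa$ increases strictly on $[0,1]$, from $8/9$ to $\pi^3/32<1$.

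{\bf Proof:} 1) Put $x_1=\frac{3\beta}2$, $x_2=1+\frac\beta2$, $x_3=\frac{1+\beta}2$ and $g(x)=\log(1+y^2/x^2)$. The product formula for $\Gamma$ gives
$$\log\frac{\rho_\beta(0)}{\rho_\beta(y)}=\sum_{k\ge0}\big[g(k+x_1)+g(k+x_2)-g(k+x_3)\big].$$
If $\beta\le\frac12$, then $x_1\le x_3$ and all terms are positive. Let $\beta>\frac12$, so that $x_1,x_2\ge x_3$. Since $x^2g(x)$ increases and $x^{-2}$ is convex, the $k$-th term is at least $c_kd_k$, where
$$c_k=(k+x_3)^2g(k+x_3)\ge c_0>0,\qquad d_k=2(k+\beta+\tfrac12)^{-2}-(k+x_3)^{-2}.$$
The ratio $(k+\beta+\frac12)/(k+x_3)$ is at most $\frac32$ for $k=0$ and at most $\frac54$ for $k\ge1$. Therefore $d_k>0$ for $k\ge1$, and $\partial_\beta d_k<0$ for all $k$. Comparing with $\beta=1$, we get
$$\sum c_kd_k\ge c_0\sum d_k\ge c_0\big(\tfrac56\pi^2-8\big)>0 .$$

2) The series for $\Gamma'/\Gamma$ gives
$$\frac2\beta(\log\kappa)'(\beta)=\sum_{k\ge1}\frac{\chi(\beta/k)}{k^2},\qquad\chi(u)=\frac{1-3u/2}{(1+u/2)(1+u)(1+3u/2)} .$$
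The function $\chi$ decreases on $[0,1]$. This is clear on $[0,\frac23]$. On $(\frac23,1]$ the logarithmic derivative of $3u/2-1$ is at least $3$, and that of the denominator is less than $3$. So the series is at least its value at $\beta=1$, which is $2(7-10\log2)>0$. \halmos

Shift the space variable so that $a_+=0$, and drop the index $+$. Let $P_-$ and $P_+$ denote multiplication by the indicators of the two half-lines in $L^2(\R)$.

{\bf Lemma 4:} The measure $\nu$ has a continuous positive density, again denoted by $\nu$. Identify $L^2(\mu|_{(0,\infty)})$ and $L^2(\nu)$ with $L^2(\R)$ by the unitary maps
$$f\mapsto f(e^u)\sqrt{e^uw(e^u)},\qquad g\mapsto g(e^{2u})\sqrt{2e^{2u}\nu(e^{2u})}.$$
Then
\begin{equation}\label{dec}
D=P_-\cD_{1/2}P_-+P_+\cD_\al P_++\mathcal E,
\end{equation}
where $\mathcal E$ is compact and $\cD_\beta$ is a convolution operator with
$$\|\cD_\beta F\|^2=\frac1{2\pi}\int\rho_\beta(\omega/2)\,|\hat F(\omega)|^2d\omega,\qquad\hat F(\omega)=\int e^{i\omega u}F(u)\,du .$$
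If $b=0$, then $D=\cD_{1/2}$.

{\bf Proof:} Put $\gamma=|1-2\al|<1$. The constants $c,C>0$ may depend on $w$. By \eqref{w},
\begin{equation}\label{pot}
w(x)/w(y)\le C\max(x/y,\,y/x)^\gamma,\qquad x,y>0 .
\end{equation}

1) \emph{General weights.} Let $v$ be positive and continuous on $(0,\infty)$, with $v$ and $1/v$ integrable at $0$ and $\int^\infty1/v=\infty$. Define $\phi^v_\la,r^v,p^v_\la$ as before, with $v$ in place of $w$. The bounded solution $\phi_\la^v$ is unique, because a nonzero solution vanishing at $0$ has increasing $|v\phi'|$ and is unbounded. For $0\le x<y$ and $\la>0$,
\begin{equation}\label{real}
v(x)r^v(x,\la)\le2\la\int_x^yv+\Big(\int_x^y\frac1v\Big)^{-1}.
\end{equation}
Indeed, normalise $\phi(x)=1$. Then $-v\phi'\ge v(x)r^v(x,\la)-2\la\int_x^yv$ on $[x,y]$, while $\int_x^y(-\phi')\le1$.

We use the following result of Krein's theory (\cite{KW}; \cite{SSV}, chapter 15). For each $x$ there is a measure $\pi_x$ on $(0,\infty)$ with
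$$v(x)r^v(x,\la)=\int\frac{\la}{\la+u}\,\pi_x(du).$$
In particular, $\nu$ has a completely monotone density. Also, $vr^v$ and $-\log\phi^v_\la(x)=\int_0^xr^v$ extend holomorphically to $\la\notin(-\infty,0]$. On each closed sector avoiding the negative axis, their moduli are at most a constant times their values at $|\la|$. This constant depends only on the sector.

Suppose that $v_n\to v$ and $1/v_n\to1/v$ in $L^1_{\rm loc}[0,\infty)$. We claim that, for each $x\ge0$, the functions $v_nr^{v_n}$, $\phi^{v_n}$ and $p^{v_n}$ converge to those of $v$, locally uniformly in $\la\notin(-\infty,0]$. This is a case of Kasahara's continuity theorem \cite{Ka}, and the proof is short. For $\la>0$, the initial values $(v_n\phi_\la^{v_n}{}')(0)$ are bounded by \eqref{real}. Along a subsequence on which they converge, the solutions $(\phi,v_n\phi')$ of the linear system converge. The limit has $0\le\phi\le1$, so it is the solution belonging to $v$. Vitali's theorem extends the convergence to complex $\la$.

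2) \emph{A bound in a sector.} We show that
\begin{equation}\label{sec}
|p_\la(x)|\le C\,\frac{w(s)}s\,e^{-cx/s},\qquad s=|\la|^{-1/2},\quad|\arg\la|\le\tfrac{3\pi}4,\quad x\ge0 .
\end{equation}
By \eqref{w}, the function $u\mapsto\log w(e^u)$ is uniformly continuous on $\R$. So the weights $w(x+s\,\cdot)/w(x)$ tend to $1$ locally uniformly as $x/s\to\infty$. By step 1), $r(x,\la)/\sqrt{2\la}\to1$ as $x/s\to\infty$, uniformly in the sector. Hence there is $M\ge1$ such that
$${\rm Re}\,r(x,\la)\ge c/s,\qquad|r(x,\la)|\le C/s\qquad\text{for }x\ge Ms .$$
For $x\le Ms$, use \eqref{real} with $y=2Ms$ together with \eqref{pot}. This gives $w(x)|r(x,\la)|\le Cw(s)/s$, and then $\int_0^{Ms}|r|\le C$ because $\gamma<1$. Consequently $|\phi_\la(x)|\le Ce^{-cx/s}$ for all $x$. Now \eqref{sec} follows from $p_\la=-wr\phi_\la^2$ and \eqref{pot}.

3) \emph{The kernel of $D$.} Let $\mathcal C$ be the upward contour formed by the rays $\arg\la=\pm\frac{3\pi}4$, and put
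$$k(t,x)=\frac1{2\pi i}\int_{\mathcal C}e^{\la t}p_\la(x)\,d\la .$$
Let $P(\la)=\int fp_\la$, with $f$ bounded and of compact support, or let $P(\la)=\frac12p_\la(0)$. By \eqref{sec}, $|P(\la)|\le C(1+|\la|^{1/2})$ in the sector. Fubini's theorem and Cauchy's formula give, for $z>0$,
$$\int_0^\infty te^{-zt}\,\frac1{2\pi i}\int_{\mathcal C}e^{\la t}P(\la)\,d\la\,dt=\frac1{2\pi i}\int_{\mathcal C}\frac{P(\la)}{(z-\la)^2}\,d\la=-P'(z).$$
Compare this with the derivatives in $\la$ of \eqref{D} and of $\int(1-e^{-\la t})\,d\nu=-\frac12p_\la(0)$. Uniqueness of Laplace transforms gives
\begin{equation}\label{ker}
\nu(t)=\tfrac12k(t,0),\qquad\nu(t)\,Df(t)=\int_0^\infty k(t,x)f(x)\,dx .
\end{equation}

4) \emph{Scaling limits.} For $s>0$ put $w_s(x)=w(sx)/w(s)$, and let $k_s(x)$ be the kernel at $t=1$ for the weight $w_s$. Then
$$p^{w_s}_\la(x)=\frac s{w(s)}\,p_{\la/s^2}(sx),\qquad k_s(x)=\frac{s^3}{w(s)}\,k(s^2,sx).$$
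By \eqref{ker}, the kernel of $D$ on $L^2(\R)$ is
\begin{equation}\label{logker}
\cD(u,u+z)=2k_s(x)\sqrt{\frac{x}{w_s(x)\,k_s(0)}},\qquad s=e^u,\quad x=e^z .
\end{equation}
By \eqref{sec} and \eqref{pot}, uniformly in $s$,
$$|p_\la^{w_s}(x)|\le C|\la|^{1/2}\max(|\la|,|\la|^{-1})^{\gamma/2}e^{-cx\sqrt{|\la|}},\qquad\text{hence}\qquad|k_s(x)|\le C(1+x)^{\gamma-3}.$$
We have $w_s(x)\to x^{1-2\beta}$, with $\beta=\frac12$ as $s\to0$ and $\beta=\al$ as $s\to\infty$. By \eqref{pot}, the weights and their reciprocals converge in $L^1_{\rm loc}[0,\infty)$. Step 1) and dominated convergence show that $k_s(x)$ tends, for each $x\ge0$, to the corresponding kernel $k^\beta(x)$ of the weight $x^{1-2\beta}$.

Step 5) gives $k^\beta(0)>0$. So the continuous positive function $s\mapsto k_s(0)$ is bounded away from zero. From \eqref{logker} and \eqref{pot} we obtain
$$|\cD(u,u+z)|\le Ce^{-(1-\gamma)|z|/2},\qquad\cD(u,u+z)\longrightarrow d_\beta(z):=\frac{2k^\beta(e^z)\,e^{\beta z}}{\sqrt{k^\beta(0)}},$$
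where $\beta=\frac12$ for $u\to-\infty$ and $\beta=\al$ for $u\to+\infty$. Define $\cD_\beta F(u)=\int d_\beta(z)F(u+z)\,dz$.

Let $\mathcal E_0(u,u+z)$ be the kernel of $D-P_-\cD_{1/2}-P_+\cD_\al$. Its restriction to $|u|\le M$ is Hilbert--Schmidt. By Young's inequality, the rest has norm at most $\int\sup_{|u|>M}|\mathcal E_0(u,u+z)|\,dz$. This tends to $0$ as $M\to\infty$, by dominated convergence. Thus $\mathcal E_0$ is compact. The operators $P_-\cD_{1/2}P_+$ and $P_+\cD_\al P_-$ are Hilbert--Schmidt by the exponential bound. This proves \eqref{dec}. If $b=0$, then $w_s\equiv1$ and $D=\cD_{1/2}$.

5) \emph{The symbol.} For the weight $x^{1-2\beta}$, put $z=\sqrt{2\la}$ and $c_\beta=2^{1-\beta}/\Gamma(\beta)$. In terms of modified Bessel functions,
$$\phi_\la(x)=c_\beta(zx)^\beta K_\beta(zx),\qquad p_\la(x)=-c_\beta^2z^{2\beta}\,zx\,K_\beta(zx)K_{1-\beta}(zx).$$
In particular $p_\la(0)=-2^{1-\beta}\la^\beta\,\Gamma(1-\beta)/\Gamma(\beta)$. Hankel's formula $\frac1{2\pi i}\int_{\mathcal C}e^\la\la^\zeta d\la=1/\Gamma(-\zeta)$ gives $k^\beta(0)=2^{1-\beta}\beta/\Gamma(\beta)$. By \cite{GR}, 6.576.4, for ${\rm Re}\,\zeta>1$,
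$$\int_0^\infty x^{\zeta-1}K_\beta(x)K_{1-\beta}(x)\,dx=\frac{2^{\zeta-3}}{\Gamma(\zeta)}\prod_{\pm}\Gamma\Big(\frac{\zeta\pm1}2\Big)\,\Gamma\Big(\frac{\zeta\pm(2\beta-1)}2\Big).$$
With $\zeta=1+\beta+2iy$, this evaluates $\int_0^\infty x^{\beta-1+2iy}p_\la(x)\,dx$ as a multiple of $\la^{\beta/2-iy}$. The identity extends analytically to $\mathcal C$, and the bounds of step 4) justify Fubini's theorem. Applying Hankel's formula again, we get
$$\Big|\int_0^\infty k^\beta(x)\,x^{\beta-1+2iy}dx\Big|=\frac{2^{-\beta/2}}{\Gamma(\beta)^2}\left|\frac{\Gamma(1+\frac\beta2+iy)^2\,\Gamma(\frac{3\beta}2+iy)}{\Gamma(1+\beta+2iy)}\right| .$$
Square this, multiply by $4/k^\beta(0)$, and apply the duplication formula to the denominator. The result is $|\hat d_\beta(2y)|^2=\rho_\beta(y)$. \halmos

{\bf Proof of theorem 1:} 1) Let $\mathbf D=D_-\oplus D_+$ on $L^2(\mu|_{A^c})$, so that $q(b,A)=\|\mathbf D\|^2$. By lemmas 3 and 4, $\mathbf D^*\mathbf D$ is a compact perturbation of a nonnegative operator of norm at most $\kappa^*<1$. By Weyl's theorem, its spectrum above $\kappa^*+\vep$ consists of finitely many eigenvalues, counted with multiplicity. By lemma 2 c), all of them are smaller than $1$. This gives $q(b,A)<1$. The min-max principle gives the first half of b).

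2) Let $\beta\in\{\frac12,\al\}$. Since $\rho_\beta$ is continuous at $0$, there is a $k$-dimensional space of real functions $F$ with $\|\cD_\beta F\|^2>(\kappa(\beta)-\vep)\|F\|^2$ for $F\ne0$. By approximation we may take them compactly supported. Translate this space towards $-\infty$ to use the first term of \eqref{dec}, or towards $+\infty$ to use the second. The translates $F_u$ tend weakly to zero, so $\|DF_u\|\to\|\cD_\beta F\|$. This convergence is uniform on the unit sphere of the space. We obtain a $k$-dimensional subspace of $L^2(\mu|_{A^c})$ on which $e>\kappa(\beta)-\vep$. In particular $q(b,A)\ge\kappa^*$, which completes a).

3) Products of polynomials with $e^{-x^2}$ are dense in $L^2(\mu)$. They are Lipschitz and satisfy i) and ii) of assumption 1. So the space in step 2), for $\beta=\al\vee\frac12$, may be taken to consist of such products. Adjoin its basis to a model through $b$, omitting any function that depends linearly on the preceding ones on $A^c$. The min-max principle gives the second half of b).

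4) Since $\mathcal E$ is compact, its restriction to functions supported in $[M,\infty)$ has norm tending to zero as $M\to\infty$. With \eqref{dec}, applied on both sides of the window, this gives the upper bound in c). Translation towards $+\infty$ in step 2) gives the lower bound. Part d) follows from lemmas 3 and 4, since $\rho_{1/2}(y)=\frac2{\sqrt\pi}|\Gamma(\frac54+iy)|^2$. \halmos

{\bf Proof for remark 1:} Shift to $a_+=0$ and normalise $w(0)=1$. Let $b$ be Lipschitz with compact support, $|b|\le1$, and $b=-1$ on $[0,M]$. Take $f=1_{(0,M)}$. By \eqref{D} and the Cauchy--Schwarz inequality,
$$e(f)\ge\frac{(\int_0^Mp_\la)^2}{\mu(f^2)\,[2\Phi_+(\la)-\Phi_+(2\la)]}.$$
Let $M\to\infty$. By step 1) of the proof of lemma 4, $\phi_\la(x)\to e^{-r_\la x}$ and $r(x,\la)\to r_\la:=\sqrt{1+2\la}-1$. By \eqref{real}, $|p_\la(x)|\le Ce^{-2x}$ on $[0,M]$. So the right side tends to $r_\la^2/[(1+r_\la)^2(2r_\la-r_{2\la})]$. This tends to $1$ as $\la\to0$. \halmos

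{\bf Proof for example 1:} We have $\int_0^\infty f_1(x)x^{\zeta-1}dx=\pi/(2\cos\frac{\pi\zeta}2)$. At $\zeta=\frac12+i\omega$ its squared modulus is $\pi^2/(2\cosh\pi\omega)$. With \eqref{bm} and $\Lambda(0)=\pi/2$ this gives the stated integral.

The probability density $1/\cosh\pi\omega$ has variance $\frac14$. Since $\sum_{k\ge0}(k+\frac54)^{-2}<1.2$, the product formula gives $\rho_{1/2}(y)\ge\kappa(\frac12)e^{-1.2y^2}$. By Jensen's inequality, the ratio exceeds $0.927\,e^{-0.075}>0.86$. Finally,
$$\Lambda(0,[-9,9])/\Lambda(0)=\tfrac2\pi\big(\arctan9-\tfrac9{82}\big)=0.8596\ldots$$
\halmos

\section{LAMN and optimal estimators for the window}\label{lamn}

It remains to show that $\Lambda^*=\Lambda(\vth,A)+I(\vth,A)$ governs estimation from the data \eqref{obs}.

\subsection{The local asymptotic minimax bound}

Put $\delta_n=n^{-\al/2}$, $\Lambda=\Lambda(\vth)$, $S_t=\int_0^t\psi(\xi_s)dW_s$ and $J_t=\int_0^t\psi\psi^\top(\xi_s)ds$. We use lemma 2 and theorem 1 of \cite{HZ}. They state that the log-likelihood ratio of $Q^{\vth+h}$ to $Q^\vth$ for the complete path is $h^\top S_t-\frac12h^\top J_th$, and that under $Q^\vth$
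\begin{equation}\label{hz}
(\delta_nS_n,\ \delta_n^2J_n)\longrightarrow(\Lambda^{1/2}B(V),\ V\Lambda)\quad\text{in law}.
\end{equation}
Here $V>0$ is $2^\al\Gamma(\al)/[\Gamma(1-\al)(\Psi^++\Psi^-)]$ times a Mittag-Leffler variable of index $\al$, and $B$ is an independent Brownian motion in $\R^{1+m}$.

{\bf Theorem 2:} Let assumption 1 hold, let $\vth\in\Theta$, and put $Z^*=(\Lambda^*)^{-1/2}B(V)/V$. Let $\ell\ge0$ be a bounded continuous loss function with convex symmetric sublevel sets.

a) There are $\cG_n$-measurable $(\Delta_n,V_n)$, converging in law under $Q^\vth$ to $((\Lambda^*)^{1/2}B(V),V)$, such that for every bounded sequence $(h_n)$
\begin{equation}\label{exp}
\log\frac{dQ^{\vth+\delta_nh_n}}{dQ^\vth}\Big|_{\cG_n}=h_n^\top\Delta_n-\tfrac12V_n\,h_n^\top\Lambda^*h_n+o_{Q^\vth}(1).
\end{equation}

b) Every sequence of $\cG_n$-measurable estimators $T_n$ satisfies
$$\lim_{c\to\infty}\liminf_{n\to\infty}\ \sup_{|h|\le c}E_{\vth+\delta_nh}\,\ell\big(\delta_n^{-1}(T_n-\vth)-h\big)\ \ge\ E\,\ell(Z^*).$$

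c) There is one such sequence, not depending on $\vth$ or $\ell$, for which the supremum in b) converges to $E\,\ell(Z^*)$ for every $c$.

{\bf Remark 2:} Under the assumptions of \cite{HZ}, the estimator of their proposition 2 has limit error $\Lambda(\vth,A)^{-1/2}B(V)/V$. By proposition 1, this is strictly more spread out than $Z^*$ in every direction.

If $A$ is a point, then $\Lambda^*\le q\Lambda$ with $q=q(b,A)<1$. By Anderson's lemma, the bound in b) is then at least $E\,\ell(q^{-1/2}Z)$, where $Z=\Lambda^{-1/2}B(V)/V$ is the optimal limit error for the complete path.

\subsection{Proof of theorem 2}

1) \emph{Cycles.} The times $R_k=\inf\{t:L_t^{x_0}\ge k\}$ are observable and cut the path into independent, identically distributed cycles. Let $\mathcal H_k$ be generated by the length of the $k$-th cycle and the part of $\eta$ in it. Put
$$X_k=S_{R_k}-S_{R_{k-1}},\qquad\bar X_k=E(X_k\mid\mathcal H_k)=E(X_k\mid\cG_\infty).$$
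Since $EL_{R_1}^x=w(x)/w(x_0)$, the $X_k$ are centred with covariance $\Lambda/w(x_0)$. With $l_\pm=L_{R_1}^{a_\pm}$,
$$X_1=\int_0^{R_1}(\psi1_A)(\xi_t)\,dW_t+M_-^\psi(l_-)+M_+^\psi(l_+).$$
The first term and $l_\pm$ are functionals of $\xi^A$. (If $A$ is a point, they equal $0$ and $1$.) By lemma 1, $\bar X_1$ arises by replacing $M_\pm^\psi$ with the compensated sums of $D_\pm\psi(\Delta\tau_\pm)$. Given $\xi^A$, these sums are independent and centred, with covariances
$$\frac{l_\pm}{w(a_\pm)}\int(D_\pm\psi)(D_\pm\psi)^\top d\nu_\pm .$$
Hence $\bar X_1$ has covariance $\Lambda^*/w(x_0)$.

2) \emph{The visible and hidden parts of the score.} Put $N_n=\lfloor L_n^{x_0}\rfloor$ and
$$V_n=\frac{\delta_n^2N_n}{w(x_0)},\qquad\Delta_n=\delta_n\sum_{k\le N_n}\bar X_k,\qquad G_n=\sqrt{\frac{w(x_0)}{N_n\vee1}}\ \sum_{k\le N_n}(X_k-\bar X_k).$$
Almost surely $N_n\to\infty$ and $J_n/N_n\to\Lambda/w(x_0)$. By \eqref{hz}, $\delta_n^2J_n=V_n\Lambda+o_{Q^\vth}(1)$ and $V_n\to V$ in law. Kolmogorov's inequality then shows that $(\Delta_n)$ is tight. The oscillation of $S$ in a cycle is square integrable, so the oscillation in the $k$-th cycle is $o(\sqrt k)$ almost surely. Therefore
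$$\delta_nS_n=\Delta_n+\sqrt{V_n}\,G_n+o_{Q^\vth}(1).$$
Given $\cG_\infty$, the variables $X_k-\bar X_k$ are independent and centred, and $N_n$ is known. Apply the strong law of large numbers to their conditional covariances and to their conditional second moments above a fixed level. This verifies Lindeberg's conditions almost surely. So the conditional law of $G_n$ converges almost surely to the law of $G\sim\mathcal N(0,\Lambda-\Lambda^*)$.

3) \emph{The likelihood ratio.} Passing to subsequences, we may assume that $h_n\to h$. Let $Y_n$ be the likelihood ratio of $Q^{\vth+\delta_nh_n}$ to $Q^\vth$ for the complete path. By \eqref{hz}, it converges in law to a variable of mean one, so $(Y_n)$ is uniformly integrable. For $M<\infty$ put
$$\varphi_M(x,v)=E\big[M\wedge\exp\big(h^\top x+\sqrt v\,h^\top G-\tfrac12v\,h^\top\Lambda h\big)\big].$$
The function $M\wedge\exp$ is bounded and Lipschitz. So step 2) gives
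$$E(M\wedge Y_n\mid\cG_\infty)-\varphi_M(\Delta_n,V_n)\longrightarrow0\quad\text{in }L^1 .$$
The same holds with $\cG_n$, since $(\Delta_n,V_n)$ is $\cG_n$-measurable. As $M\to\infty$, we have $\sup_nE(Y_n-M)^+\to0$, and $\varphi_M(x,v)$ tends locally uniformly to $\exp(h^\top x-\frac12v\,h^\top\Lambda^*h)$. The likelihood ratio on $\cG_n$ is $E(Y_n\mid\cG_n)$, so \eqref{exp} follows.

Let $(\Delta,V)$ be a limit in law of $(\Delta_n,V_n)$ along a subsequence, and let $g$ be bounded and continuous. Pass to the limit in $E[g(V_n)E(Y_n\mid\cG_n)]=E[g(V_n)Y_n]$, using uniform integrability and \eqref{hz}. This gives
$$E\big[g(V)\exp\big(h^\top\Delta-\tfrac12V\,h^\top\Lambda^*h\big)\big]=E\,g(V)\qquad\text{for all }h .$$
So $\Delta$ given $V$ has law $\mathcal N(0,V\Lambda^*)$. This proves a).

4) \emph{The bound.} By proposition 1, $\Lambda^*$ is invertible, so a) is the LAMN property. Part b) is the local asymptotic minimax theorem under LAMN (\cite{LY90}, section 5.6, theorem 1). By \cite{Ho}, theorem 7.12, the conclusion of c) holds for any sequence satisfying
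\begin{equation}\label{coup}
\delta_n^{-1}(T_n-\vth)=(V_n\Lambda^*)^{-1}\Delta_n+o_{Q^\vth}(1).
\end{equation}
We construct one sequence with this property at every $\vth$.

5) \emph{A preliminary estimator.} Let $\hat\Phi_{n,\pm}(\la)$ be the sum of $1-e^{-\la t}$ over the durations $t$ of the absences on side $\pm$ completed by time $n$, divided by $L_n^{a_\pm}\vee1$. Use the norm
$$\|\Phi\|=\sum_\pm\sum_{j\ge1}2^{-j}|\Phi_\pm(j^2/2)| .$$
Concavity gives $\Phi^\vth_\pm(j^2/2)\le j^2\Phi_\pm^\vth(\frac12)$, so $\vth\mapsto\Phi^\vth$ is continuous in this norm.

The compensated sum of $1-e^{-\la\Delta\tau_\pm}$ up to local time $l$ is a martingale with variance at most $l\Phi^\vth_\pm(\la)$. An unfinished absence changes the sum by at most one. Also $L_n^{a_\pm}/N_n\to w(a_\pm)/w(x_0)$. Doob's inequality and step 2) therefore give
$$\|\hat\Phi_n-\Phi^\vth\|=O_{Q^\vth}(\delta_n).$$

Choose compact sets $\Theta^{(1)}\subset\Theta^{(2)}\subset\cdots$ with union $\Theta$. Take the first of them on which $\min_\theta\|\hat\Phi_n-\Phi^\theta\|\le1/\log n$, and let $\tilde\vth_n$ be a measurable minimiser on it. Put $\tilde\vth_n=0$ if there is no such set. By lemma 2 a), with probability tending to one the selected set is the first that contains $\vth$. On this set, $\|\Phi^\theta-\Phi^\vth\|\ge c|\theta-\vth|$ by lemma 2 a) and b). Hence $\tilde\vth_n-\vth=O_{Q^\vth}(\delta_n)$.

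6) \emph{Correction.} We follow Le Cam's construction by discretisation and quadratic interpolation (\cite{LY90}, chapter 5). Let $\hat\delta$ be the largest power of two not exceeding $n^{-\al(\tilde\vth_n)/2}$, and let $\bar\vth$ be a point of $\hat\delta\,\mathbb Z^{1+m}$ nearest to $\tilde\vth_n$. Let $\Pi_n$ be the polynomial of degree at most two with
$$\Pi_n(u)=\log\frac{dQ^{\bar\vth+\hat\delta u}}{dQ^{\bar\vth}}\Big|_{\cG_n}\qquad\text{for }u\in\mathbb N_0^{1+m},\ \ \textstyle\sum_iu_i\le2 .$$
Put $T_n=\bar\vth+\hat\delta\,{\rm argmax}\,\Pi_n$, and $T_n=\tilde\vth_n$ if this is not defined.

We have $(\al(\tilde\vth_n)-\al)\log n\to0$ in probability. So, with probability as close to one as we wish, $(\hat\delta,\bar\vth)$ lies for large $n$ in a deterministic set of bounded cardinality on which $\frac14\le\hat\delta/\delta_n\le2$ and $|\bar\vth-\vth|\le C\delta_n$. Thus \eqref{exp} holds at all the random interpolation points. Apart from the constant term, the coefficients of $\Pi_n$ then differ by $o_{Q^\vth}(1)$ from those of
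$$u\mapsto h^\top\Delta_n-\tfrac12V_n\,h^\top\Lambda^*h,\qquad h=\delta_n^{-1}(\bar\vth-\vth+\hat\delta u).$$
Since $V>0$ and $\Lambda^*>0$, the maximisers also differ by $o_{Q^\vth}(1)$. This is \eqref{coup}. \halmos

\end{document}
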